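# Talk Less, Gain the Square Root: The Price of an Unknown Preconditioner in Federated Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) methods let federated clients train a model by exchanging scalars, and a good diagonal preconditioner can greatly reduce how many are needed. Existing dimension-free guarantees for preconditioned ZO methods assume that such a preconditioner has been found. We determine what it costs not to know it. Let $N_I$ and $N_\star$ be the complexity bounds of ZO descent on a smooth convex problem with no preconditioner and with the best diagonal one. We propose **GeoSo**, a scalar-only method that is given no curvature information and uses $\tilde O(\min\{\sqrt{N_IN_\star},\,d+N_\star\})$ bits per client. For $N_\star\le d$ we prove a matching lower bound for all communication protocols, even with exact local Hessians and unlimited local computation. Thus, below the cost of sending one model, exactly the square root of the ideal speed-up is attainable, up to logarithms. For non-convex objectives with sampled clients, the price of competing with all diagonal preconditioners of condition number $\chi$ is likewise $\tilde\Theta(\sqrt\chi)$.

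## 1 Introduction

A ZO step is described by a random seed and a scalar. FedKSeed (Qin et al., 2024) and DeComFL (Li et al., 2025) use this fact to fine-tune large models without transmitting any $d$-dimensional vector. The remaining cost is the number of steps, which scales with the trace of the Hessian (Malladi et al., 2023; Yue et al., 2023).

HiSo (Li et al., 2026) reduces this cost by drawing directions from $\mathcal N(0,H^{-1})$, where the diagonal matrix $H$ is rebuilt from past scalars. Its rate depends on the trace of the whitened Hessian, which can be much smaller. This acceleration is conditional on the learned $H$ being good, a hypothesis that its authors leave unproved.

There is a reason for the difficulty. The matrix $H$ has $d$ entries, while the whole run should exchange far fewer than $d$ numbers.

> **Q:** *How much of the speed-up of the best diagonal preconditioner can a protocol obtain if it is not told the preconditioner and cannot afford to communicate it?*

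The answer is its square root. If the ideal preconditioner would lower the cost from $N_I\le d$ to $N_\star$, the optimal cost without it is $\tilde\Theta(\sqrt{N_IN_\star})$. Our contributions are as follows.

- **An unconditional algorithm.** GeoSo uses rounded loss values only. On non-convex problems, it competes with all diagonal preconditioners of condition number $\chi$ at once, including time-varying ones, within a factor $\tilde O(\sqrt\chi)$ (Theorem 1). On convex problems, it needs $\tilde O(\min\{\sqrt{N_IN_\star},d+N_\star\})$ bits per client (Theorem 2).
- **A matching lower bound.** Every protocol needs $\Omega(\min\{\sqrt{N_IN_\star},d\})$ bits, already for two clients with noiseless convex losses (Theorem 3). Backpropagation, local steps and exact local Hessians do not change this worst-case cost.
- **The same law for sampled clients.** With $B$ uplink bits, the optimal normalized stationarity error against preconditioners of condition number $\chi$ is $\tilde\Theta(\sqrt{\chi\sigma^2\Delta/B})$, where $\sigma$ is the noise level and $\Delta$ the initial gap (Theorem 4).

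## 2 Related Work

**Preconditioned ZO Optimization.** Hessian-aware perturbations were studied by Ye et al. (2018), Zhao et al. (2025) and Li et al. (2026). Parameter masks (Liu et al., 2024) are limits of diagonal preconditioners. Dbouk et al. (2026) and Balsubramani (2026) point out that adaptive accumulators built from ZO estimates carry little coordinate-wise information. Kunstner et al. (2023) search for optimal diagonal step sizes, using full gradients.

**Sublinear Query Complexity & Coordinate Selection.** The closest upper bounds are due to Dvurechensky et al. (2021). For a minimizer $z$ and Euclidean smoothness constant $L$, they use $\tilde O(L\|z\|_1^2/\epsilon)$ or $\tilde O(\|z\|_1\sqrt{dL/\epsilon})$ directional derivatives. These bounds are strong when $L$ is comparable to the coordinate curvatures. When the Hessian has low effective rank, $L$ can be $d$ times larger. Cai et al. (2022) and Qiu & Tong (2024) instead assume nearly sparse gradients.

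We use several known ingredients:

- $\ell_2$ sampling from linear sketches (Monemizadeh & Woodruff, 2010);
- sampling in proportion to squared residuals (Gower et al., 2019);
- the logarithmic potential of portfolio selection (Cover, 1991; Orseau et al., 2017);
- the rescaling step of greedy approximation (Gao & Petrova, 2019).

Sketches were used to find large gradient coordinates by Ivkin et al. (2019), and coordinate probabilities were learned online by Salehi et al. (2018).

**Communication Lower Bounds.** Shamir (2014), Braverman et al. (2016) and Acharya et al. (2019) show that sparse structure is expensive to find from noisy samples spread over many machines. Our lower bound for sampled clients adapts Shamir's hide-and-seek argument. Our two-client bound has no sampling noise to rely on. It builds on the Hellinger analysis of Gap-$\ell_\infty$ by Bar-Yossef et al. (2004), which Price & Woodruff (2011) applied to sparse recovery. An optimizer need not recover anything, and can also descend along the perturbation that hides the sparse solution. The square root comes from closing both routes at once.

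## 3 Scalar-Only Communication and the Preconditioned Benchmark

### 3.1 Protocols

There are $M$ clients, and the objective is $F=\frac1M\sum_i f_i$ on $\mathbb R^d$, with infimum $F^\star$. We place the initial model at the origin. The server has no data, and all parties share random coins. In a *protocol*, the parties exchange self-delimiting binary messages and the server outputs a point. Local computation is unrestricted.

Our algorithm needs only a restricted kind of exchange, called a *probe*. At a point $x$ known to everyone, each client sends its rounded loss, and the server broadcasts the rounded average $\tilde F(x)$. Two probes give a directional derivative by a finite difference. The state of the algorithm is a function of the coins and the broadcasts, as in the framework of Li et al. (2026).

### 3.2 What a Known Preconditioner Achieves

Let $L_j$ bound the curvature of $F$ along coordinate $j$ (Assumption 1), and put $T=\sum_jL_j$. For $H=\mathrm{Diag}(h_1,\dots,h_d)\succ0$, define

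$$\zeta_H=\sum_j\frac{L_j}{h_j},\qquad G_H(x)=\frac{\|\nabla F(x)\|_{H^{-1}}^2}{\zeta_H},\qquad \rho_H=\frac1{\zeta_H}\Big(T\sum_j\frac{L_j}{h_j^2}\Big)^{1/2}.$$

If the $L_j$ are the diagonal entries of a Hessian bound $\Sigma$, then $\zeta_H=\mathrm{Tr}(H^{-1/2}\Sigma H^{-1/2})$ is the whitening rank of HiSo. One ZO step with covariance $H^{-1}$ is guaranteed an expected decrease of order $G_H(x)$.

The factor $\rho_H$ will be the price of not knowing $H$. Since $T\le h_{\max}\zeta_H$ and $\sum_jL_j/h_j^2\le\zeta_H/h_{\min}$,

$$\rho_H\le\sqrt{h_{\max}/h_{\min}}.$$

For convex $F$, fix an accuracy $\epsilon$ and any point $z$ with $F(z)\le F^\star+\epsilon/2$. The complexity bound of preconditioned ZO descent is $N_H=\zeta_H\|z\|_H^2/\epsilon$. Its isotropic value and, by Cauchy–Schwarz, its best value are

$$N_I=\frac{T\|z\|^2}{\epsilon},\qquad N_\star=\inf_HN_H=\frac1\epsilon\Big(\sum_j\sqrt{L_j}\,|z_j|\Big)^2 .$$

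## 4 **Geo**metric-Mean Descent with **S**calar-**o**nly Communication (GeoSo)

### 4.1 Two Complementary Directions

Write $g=\nabla F(x)$. An isotropic step gains about $\|g\|^2/T$, so it is poor when $\|g\|$ is small. In that case, however, any useful coordinate stands out from the rest of the gradient and is easy to locate.

Suppose we draw coordinate $j$ with probability $g_j^2/\|g\|^2$ and search along it. The expected gain is about $\sum_jg_j^4/(L_j\|g\|^2)$. The factor $\|g\|^2$ cancels in the product of the two gains, so the better step gains at least their geometric mean,

$$Q(x):=\Big(\frac1T\sum_j\frac{g_j^4}{L_j}\Big)^{1/2}.$$

This quantity controls all preconditioners at once:

$$G_H(x)\le\rho_H\,Q(x),\qquad \langle g,z\rangle^2\le\epsilon\sqrt{N_IN_\star}\;Q(x).\tag{1}$$

The first inequality is Cauchy–Schwarz. The second is Hölder's inequality with exponents $4,2,4$, applied to
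$$|g_jz_j|=(|g_j|L_j^{-1/4})\,(L_j^{1/4}|z_j|^{1/2})\,|z_j|^{1/2}.$$

The coordinate can be drawn without computing $g$. Label the coordinates by strings of $\ell=\lceil\log_2d\rceil$ bits. The following routine makes $2\ell$ linear measurements of a vector $v$.

> **Sample$(v)$.** With probability $1/2$, return a uniform coordinate. Otherwise:
> 1. Draw $k$ uniformly from $\{1,\dots,2\ell+6\}$. Keep each coordinate independently with probability $2^{-k}$, and give it a random sign.
> 2. For each bit position and each bit value, measure the signed sum of the kept $v_j$ whose labels have that value in that position.
> 3. In each position, choose the bit whose measurement is larger in magnitude. Return this label, or any coordinate if it is not a label.

### 4.2 Learning from the Sampled Coordinates

Over a long run, one should also remember which coordinates were useful. HiSo does so by averaging squared updates, which gives a weak signal. For the update $\Delta x=\langle g,H^{-1/2}u\rangle H^{-1/2}u$ with Gaussian $u$,

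$$\mathbb E(\Delta x)_j^2=\big(\|g\|_{H^{-1}}^2+2g_j^2/h_j\big)/h_j .$$

At a fixed point $h_j=\mathbb E(\Delta x)_j^2+\epsilon_0$ of the averaged recursion, all the numbers $h_j(h_j-\epsilon_0)$ lie within a factor $3$ of each other. Hence $h_{\max}/h_{\min}\le\sqrt3$, whatever the Hessian is.

We use an urn instead. Each coordinate has a count $n_j$ and a step size $\eta_j$. We apply Sample to $(\sqrt{n_j\eta_j}\,g_j)_j$ and increase the count of the result.

Step sizes are corrected by backtracking. Let $\hat g_j$ be the finite-difference estimate of $g_j$, and let $\omega$ be a small tolerance. The *trial point* of $j$ is $x-\eta_j\hat g_je_j$. Coordinate $j$ *passes* if

$$\tilde F(x)-\tilde F(x-\eta_j\hat g_je_j)\ge\eta_j\hat g_j^2/4-\omega/2,$$

and *fails* otherwise.

### 4.3 The Complete Method

The only input besides the horizon $R$ is a power of two $\Lambda\ge16$ that bounds the numerical range of the problem. Set $\omega=\Lambda^{-20}$. Finite differences use the step $\mu=\Lambda^{-40}$. Rounding is deterministic, with $|\tilde F-F|\le\nu=\Lambda^{-80}$.

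> **Algorithm 1 (GeoSo).** Initialize $x=0$, $n_j=1$ and $\eta_j=\Lambda$. In each of $R$ rounds, with $g=\nabla F(x)$:
> 1. Draw $u$ uniformly from $\{\pm1\}^d$, draw $J=\mathrm{Sample}(g)$, and draw $J'$ with probabilities proportional to the counts.
> 2. Let $y$ minimize $\tilde F$ among $x$, the trial point of $J'$, and the points $x\pm tu$ and $x\pm te_J$, where $t$ ranges over the powers of two in $[\omega,\Lambda^2]$.
> 3. Draw $J''=\mathrm{Sample}\big((\sqrt{n_j\eta_j}\,g_j)_j\big)$. Add one to $n_{J''}$. If $J''$ fails, halve $\eta_{J''}$.
> 4. Replace $x$ by $\mathrm{Shrink}(y)$, the line search on the segment $[0,y]$ given in Lemma 3.

Each round uses $O(\log\Lambda)$ probes.

## 5 Performance Analysis

### 5.1 Assumptions

Let $E_x(v)=F(x+v)-F(x)-\langle\nabla F(x),v\rangle$.

**Assumption 1 (Coordinate Curvature).** $F$ is differentiable, and one of the following holds.

- (a) For each $x$ there is a matrix $\Sigma_x\succeq0$ with $(\Sigma_x)_{jj}\le L_j$ and $|E_x(v)|\le\frac12v^\top\Sigma_xv$ for all $v$.
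- (b) $F$ is convex, and $E_x(te_j)\le L_jt^2/2$ for all $x,t,j$.

**Assumption 2 (Numerical Range).** We have $2\le d\le\Lambda$, $R\le\Lambda$, $F(0)-F^\star\le\Delta$ and $|f_i(x)|\le\Lambda(1+\|x\|^2)$. The numbers $L_j,\Delta,\epsilon$ lie in $[1/\Lambda,\Lambda]$.

The Hessian need not be diagonal, and its eigenvectors may change with $x$. Algorithm 1 does not know the $L_j$. Below, $C$ and $c$ are positive absolute constants, and a tilde hides powers of $\log\Lambda$.

### 5.2 Convergence Results

**Theorem 1 (Non-Convex Objectives).** *Under Assumptions 1 and 2, each client of GeoSo sends and receives $O(\log^2\Lambda)$ bits per round, and*

$$\frac1R\sum_{r=0}^{R-1}\mathbb E\,\sup_H\frac{\|\nabla F(x_r)\|_{H^{-1}}^2}{\rho_H\,\zeta_H}\le\frac{C\Delta\log d}{R},$$

*where the supremum is over all positive diagonal matrices. If $R\ge Cd\log^3\Lambda$, then for each fixed $H$ a uniformly chosen iterate satisfies $G_H(x_r)\le C\Delta\log^3\Lambda/R$ with probability at least $0.9$.*

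**Theorem 2 (Convex Objectives).** *Suppose in addition that $F$ is convex and*

$$R\ge C\min\Big\{\sqrt{N_IN_\star}\,\log\Lambda,\ (d+N_\star)\log^3\Lambda\Big\}.$$

*Then $F(x_R)-F^\star\le\epsilon$ with probability at least $0.9$.*

### 5.3 Optimality among All Protocols

Let $\mathcal P(d,U_I,U_\star)$ be the class of problems on $\mathbb R^d$ with convex local losses that satisfy Assumptions 1 and 2 and have $N_I\le U_I$ and $N_\star\le U_\star$ for some common choice of $z$. Here $\Lambda$ is at least a fixed polynomial in $d,M,U_I$ and $\epsilon^{\pm1}$.

**Theorem 3 (Lower Bound).** *Let $M\ge2$, $d\ge C$ and $C\le U_\star\le U_I$. Suppose a protocol finds an $\epsilon$-optimal point with probability at least $1/2$ on every problem in $\mathcal P(d,U_I,U_\star)$. Then in the worst case some client sends at least*

$$c\min\big\{\sqrt{U_IU_\star},\ d\big\}$$

*bits. If $U_I\le6d$, this remains true when all the $L_j$ are public.*

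**Corollary 1 (The Square-Root Law).** If also $U_\star\le d$, the per-client communication complexity of $\mathcal P(d,U_I,U_\star)$ is

$$\tilde\Theta\big(\min\{\sqrt{U_IU_\star},\,d\}\big).$$

If the parties are given a diagonal $H$ with $N_H\le U_\star$ and entries in $[1/\Lambda,\Lambda]$, it is $\tilde\Theta(U_\star)$.

The first claim combines Theorems 2 and 3. For the second, run GeoSo in the variables $H^{1/2}x$, where $N_I$ becomes $N_H$. The matching lower bound is Theorem 3 with $U_I=U_\star$ and $H=I$.

**Corollary 2 ($\ell_1$-Bounded Solutions).** Suppose $F$ is convex, $L_j=1$ for all $j$, and some minimizer has $\|z\|_1\le1$. Then $\tilde O(\sqrt d/\epsilon)$ probes suffice, with no sparsity condition on the gradients. For each sufficiently small fixed $\epsilon$, the communication complexity is $\tilde\Theta(\sqrt d)$.

Here $N_\star\le1/\epsilon$ and $N_I\le d/\epsilon$. For the lower bound, take the instances of Appendix D.2 with $U_I=6d$ and constant $U_\star$. They belong to this class after rescaling by constants.

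### 5.4 Sampled Clients

Now let $F=\mathbb Ef_i$, with clients drawn independently from a population. Each sampled client sees the history and sends one message. We use a variance bound that is invariant under rescaling the coordinates.

**Assumption 3 (Sampling Noise).** The $L_j$ are known, $\mathbb E\nabla f_i=\nabla F$, and $\mathrm{Var}(\partial_jf_i(x))\le\sigma^2L_j$ for all $x,j$. Clients can evaluate directional derivatives to any prescribed accuracy.

The sampled version of GeoSo uses batches of $m$ clients and tosses a fair coin in each round. Let $\hat g,\hat g'$ be the average gradients of two independent batches.

- On heads, it moves to $x-\langle\hat g,u\rangle u/(12T)$, with $u$ uniform in $\{\pm1\}^d$.
- On tails, it draws $J=\mathrm{Sample}(\hat g)$ and moves to $x-\hat g'_Je_J/L_J$.

Each sampled client sends $O(\log d)$ scalars. For counting bits, $\Lambda$ also bounds $m$ and $\sigma^{\pm1}$.

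**Theorem 4 (Sampled Clients).** *Consider problems satisfying Assumptions 1(a) and 3 with $F(0)-F^\star\le\Delta$.*

*(a) The sampled version satisfies*

$$\frac1R\sum_{r=0}^{R-1}\mathbb E\,\sup_H\frac{G_H(x_r)}{\rho_H}\le C\log d\,\Big(\frac\Delta R+\frac{\sigma^2}{m}\Big).$$

*(b) Let $\chi\ge C$ and $B\ge\chi\max\{\sigma^2/\Delta,\Delta/\sigma^2\}$. In a suitable dimension, for every protocol with at most $B$ uplink bits in total, there are a convex problem and a fixed $H$ with $h_{\max}/h_{\min}\le\chi$ such that the output satisfies*

$$G_H(x)\ge c\sqrt{\chi\sigma^2\Delta/B}$$

*with probability at least $0.9$.*

Balancing $m$ and $R$ in (a), subject to $mR=\tilde\Theta(B)$, matches (b). If $H$ is known, part (a) in the variables $H^{1/2}x$ gives $\tilde O(\sqrt{\sigma^2\Delta/B})$. Relative to this rate, the price of an unknown preconditioner is again a square root.

# Appendix

## A Conclusion and Limitations

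Scalar-only communication can recover the square root of the speed-up offered by the best diagonal preconditioner. In the worst case, no protocol recovers more before its communication reaches the order of $d$.

**Limitations.** The bounds match up to logarithms. For $N_\star>d$, GeoSo matches the unaccelerated benchmark, but accelerated methods can be faster. The lower bounds concern the whole diagonal family, and do not exclude a smaller price for a subfamily such as damped Hessian diagonals. The sampled version needs the $L_j$ and a coordinate-wise variance bound, and its guarantee counts uplink bits only. We make no empirical claims.

## B Comparison of Related Works

The table lists convex complexity bounds without logarithms. The last column is the worst case over the class of Corollary 2 at fixed accuracy.

| Method | Cost | Needs a good $H$ | Corollary 2 |
|---|---|---|---|
| Isotropic ZO descent | $N_I$ | no | $d$ |
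| ZO descent with the best $H$ | $N_\star$ | yes | $1$ |
| Dvurechensky et al. (2021) | $\min\{L\Vert z\Vert_1^2/\epsilon,\ \Vert z\Vert_1\sqrt{dL/\epsilon}\}$ | no | $d$ |
| GeoSo | $\min\{\sqrt{N_IN_\star},\ d+N_\star\}$ | no | $\sqrt d$ |
| Lower bound, all protocols | $\min\{\sqrt{N_IN_\star},\ d\}$ | not given | $\sqrt d$ |

## C Main Proof

### C.1 Notations

Write $\mathbb E_r$ for expectation given the history before round $r$. Set

$$D_r=\mathbb E_r\big[\tilde F(x_r)-\tilde F(x_{r+1})\big]+2\omega,\qquad\theta=\frac1{2048\,\ell^2}.$$

Within a round, $g=\nabla F(x_r)$.

### C.2 Key Lemmas

**Lemma 1 (Remainders).** *Under Assumption 1, for $u$ uniform in $\{\pm1\}^d$,*

$$E_x(te_j)\le\tfrac12L_jt^2,\qquad|E_x(v)|\le\tfrac12T\|v\|^2,\qquad\mathbb E\max_\pm E_x(\pm tu)\le Tt^2.$$

*Proof.* In case (a), use $\|\Sigma_x\|\le\mathrm{Tr}\,\Sigma_x=\mathbb E\,u^\top\Sigma_xu\le T$.

In case (b), $E_x$ is convex and nonnegative. With $p_j=L_j/T$,
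$$E_x(v)\le\sum_jp_jE_x(v_je_j/p_j)\le T\|v\|^2/2 .$$
Adding the independent increments $tu_je_j$ one at a time gives $\mathbb E\,E_x(tu)\le Tt^2/2$. The maximum of two nonnegative remainders is at most their sum. ∎

**Lemma 2 (Sampling).** *If each measurement has error at most $\xi>0$, then for every $j$,*

$$\Pr[\mathrm{Sample}(v)=j]\ge\frac{\theta\,v_j^2}{\|v\|^2+64d\xi^2}.$$

*Proof.* Let $p=v_j^2/(\|v\|^2+64d\xi^2)$. If $p\le1/d$, the uniform branch suffices. Otherwise $|v_j|>8\xi$, and some allowed $k$ satisfies $p/(64\ell)<2^{-k}\le p/(32\ell)$.

For this $k$, the contributions of the other coordinates to the $2\ell$ sums have total second moment at most $\ell2^{-k}\|v\|^2\le v_j^2/32$. By Markov's inequality, with probability at least $1/2$ all of them have magnitude at most $|v_j|/4$. Independently, $j$ is kept with probability $2^{-k}$.

On these two events, the measurements containing $j$ exceed $5|v_j|/8$ in magnitude, and the others are below $3|v_j|/8$. So $j$ is returned with probability at least
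$$\frac12\cdot\frac1{2\ell+6}\cdot\frac12\cdot\frac p{64\ell}\ge\theta p.\qquad∎$$

**Lemma 3 (Shrink).** *Given $y$ with $\|y\|\le\Lambda^4$, $O(\log\Lambda)$ probes find a point $x\in[0,y]$ with $\tilde F(x)\le\tilde F(y)$ and $\langle\nabla F(x),x\rangle\le\omega$.*

*Proof.* Let $K=\Lambda^{40}$ and $\phi(k)=\tilde F(ky/K)$ for $0\le k\le K$, with $\phi(-1)=\phi(K+1)=\infty$. Maintain three indices whose middle one has the smallest value, starting from $(-1,K,K+1)$. Probe an integer midpoint of the longer gap, and keep the better interior index with its two neighbors. Every two probes halve the longer gap, up to rounding.

The search ends at an index $b$ with $\phi(b)\le\phi(K)$ and $\phi(b)\le\phi(b-1)$. Put $x=by/K$. If $b=0$, we are done. Otherwise Lemma 1 gives

$$-2\nu\le F(x-y/K)-F(x)\le-\frac{\langle\nabla F(x),y\rangle}{K}+\frac{T\|y\|^2}{2K^2}.$$

Hence $\langle\nabla F(x),y\rangle\le2\nu K+T\|y\|^2/(2K)\le\omega$. Multiply by $b/K\le1$. ∎

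**Numerical bounds.** The following hold by induction over the rounds.

The values $\tilde F(x_r)$ never increase, so $F(x_r)-F^\star\le2\Lambda$. Lemma 1 gives $g_j^2\le2L_j(F(x_r)-F^\star)\le4\Lambda L_j$. Therefore $|g_j|$, $|g_j|/L_j$ and $\|g\|/T$ are all at most $2\Lambda$.

Every finite-difference direction has squared norm at most $2\Lambda^3$. Its error is thus at most $\mu T\Lambda^3+2\nu/\mu\le\xi:=\Lambda^{-30}$, and $64d\xi^2\le\omega^2$.

Each candidate step has length at most $\Lambda^3$, so $\|y\|\le\Lambda^4$ in every round. By Assumption 2, each probe takes $O(\log\Lambda)$ bits per client. Finally, telescoping gives

$$\sum_{r<R}\mathbb ED_r\le\Delta+2\nu+2\omega R\le2\Delta.\tag{2}$$

### C.3 Descent Lemma

**Lemma 4.** *In every round, $Q(x_r)\le12\,\theta^{-1/2}D_r$.*

*Proof.* Khintchine's inequality gives $\mathbb E|\langle g,u\rangle|\ge\|g\|/2$. By Lemma 1, the better of $x_r\pm tu$ lowers $F$ by at least $t\|g\|/2-Tt^2$ in expectation.

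Let $t_\ast=\|g\|/(4T)$. If $t_\ast\ge\omega$, the grid contains some $t\in[t_\ast/2,t_\ast]$, for which this gain is at least $\|g\|^2/(32T)$. If $t_\ast<\omega$, then $\|g\|^2/(32T)\le\omega$. In both cases, the expected decrease of $\tilde F$ is at least $\|g\|^2/(32T)-\omega$. Thus

$$D_r\ge\frac{\|g\|^2+\omega^2}{32T}.$$

The same argument along $e_J$, with $t_\ast=|g_J|/L_J$, gives a decrease of at least $g_J^2/(4L_J)-\omega$. By Lemma 2,

$$D_r\ge\frac{\theta}{4(\|g\|^2+\omega^2)}\sum_j\frac{g_j^4}{L_j}.$$

Multiplying the two bounds gives $D_r^2\ge\theta Q(x_r)^2/128$. ∎

### C.4 Urn Lemma

Let $W_r=\sum_jn_j\eta_jg_j^2+\omega^2$. Call round $r$ *regular* if the failing coordinates contribute at most $W_r/2$ to this sum. This is determined at the start of the round.

**Lemma 5.** *The expected number of irregular rounds is $O(d\log^3\Lambda)$. For each fixed $H$,*

$$\mathbb E\sum_{r\ \mathrm{regular}}\frac{G_H(x_r)}{D_r}\le\frac{32(d+R)\log_2(1+R)}{\theta}.$$

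*Proof.* If $\eta_j\le1/L_j$, the trial point of $j$ lowers $F$ by at least
$$\eta_j(g_j\hat g_j-\hat g_j^2/2)\ge\eta_j(\hat g_j^2/4-\xi^2),$$
so $j$ passes. Hence $\eta_j\ge1/(2L_j)$ always, and there are at most $d\log_2(2\Lambda^2)$ halvings. By Lemma 2, an irregular round produces a halving with probability at least $\theta/2$. This proves the first claim.

Since $\hat g_j^2\ge g_j^2/2-\xi^2$, the trial point of a passing coordinate lowers $\tilde F$ by at least $\eta_jg_j^2/8-\omega$. In a regular round, the passing coordinates contribute at least $W_r/2-\omega^2$ to $W_r$. Also $\Pr[J'=j]=n_j/(d+r)$. Therefore

$$D_r\ge\frac{W_r}{16(d+R)}\quad\text{in every regular round.}\tag{3}$$

Now fix $j$. By Lemma 2 and $\log_2(1+1/n)\ge1/n$, the conditional expected increase of $\log_2n_j$ in any round is at least

$$\frac{\theta n_j\eta_jg_j^2}{W_r}\cdot\frac1{n_j}\ge\frac{\theta g_j^2}{2L_jW_r}.$$

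Its total increase is at most $\log_2(1+R)$. The quantity $G_H$ is an average of the numbers $g_j^2/L_j$ with the fixed weights $L_j/(h_j\zeta_H)$. Hence
$$\mathbb E\sum_r\frac{G_H(x_r)}{W_r}\le\frac{2\log_2(1+R)}\theta .$$
Combine this with (3). ∎

### C.5 Proof of Theorem 1

The bit count was established in C.2. The displayed bound follows from (1), Lemma 4 and (2).

For the last claim, choose $r$ uniformly. By Lemma 5, (2) and Markov's inequality, each of the following events has probability at most $1/30$ for suitable constants:

- round $r$ is irregular;
- round $r$ is regular and $G_H(x_r)/D_r>C'\log^3\Lambda$;
- $D_r>60\Delta/R$.

Outside these events, the claimed bound holds. ∎

### C.6 Proof of Theorem 2

Let $\delta_r=\tilde F(x_r)-F^\star+\nu$. This sequence is nonincreasing, and $\delta_r\ge F(x_r)-F^\star$. Call round $r$ *active* if $\delta_r>\epsilon$. In an active round, convexity and Lemma 3 give

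$$-\langle g,z\rangle\ge F(x_r)-F(z)-\omega\ge\delta_r/4.\tag{4}$$

Along every sample path,

$$\sum_{r\ \mathrm{active}}\frac{\delta_r-\delta_{r+1}}{\delta_r^2}\le\int_0^\infty\frac{dt}{\max\{t,\epsilon\}^2}=\frac2\epsilon .$$

Since $2\omega R\le\epsilon$, it follows that

$$\mathbb E\sum_{r\ \mathrm{active}}\frac{D_r}{\delta_r^2}\le\frac3\epsilon.\tag{5}$$

Let $\mathcal A$ be the number of active rounds. We bound its mean in two ways.

*First bound.* By (1), (4) and Lemma 4, each term of (5) is at least $\sqrt\theta/(192\,\epsilon\sqrt{N_IN_\star})$. Hence
$$\mathbb E\mathcal A\le576\sqrt{N_IN_\star/\theta}.$$

*Second bound.* For any fixed $H$, Cauchy–Schwarz gives $\langle g,z\rangle^2\le\epsilon N_HG_H(x_r)$. By (4), every active round satisfies

$$1\le4\sqrt{\epsilon N_H}\,\Big(\frac{D_r}{\delta_r^2}\Big)^{1/2}\Big(\frac{G_H(x_r)}{D_r}\Big)^{1/2}.$$

Sum over the rounds that are both active and regular, and apply Cauchy–Schwarz with (5) and Lemma 5. Adding the irregular rounds and taking the infimum over $H$ gives

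$$\mathbb E\mathcal A=O\Big(d\log^3\Lambda+\sqrt{N_\star(d+R)\log^3\Lambda}\Big).$$

Under the hypothesis on $R$, one of the two bounds is at most $R/10$. If $F(x_R)-F^\star>\epsilon$, then $\mathcal A=R$. Markov's inequality completes the proof. ∎

### C.7 Proof of Theorem 4(a)

Let $\lambda=\sigma^2/m$, and choose the accuracy $\xi$ of the replies so that $64d\xi^2=\lambda\min_jL_j$. Write $e=\hat g-g$, so that $\mathbb E\|e\|^2\le\lambda T$. Let $a$ and $b$ be the conditional expected decreases of $F$ on heads and on tails.

*Heads.* The reported slope is $\gamma=\langle g,u\rangle+\psi$, where $\psi^2\le2\langle e,u\rangle^2+2\xi^2$. We have
$$\gamma\langle g,u\rangle\ge\tfrac12\langle g,u\rangle^2-\tfrac12\psi^2,\qquad\gamma^2\le2\langle g,u\rangle^2+2\psi^2.$$
The fourth-moment bound for Rademacher sums, together with Cauchy–Schwarz, gives $\mathbb E[\langle v,u\rangle^2u^\top\Sigma_xu]\le3T\|v\|^2$ for every $v$. With $\eta=1/(12T)$, we obtain

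$$a\ge\Big(\frac\eta2-3\eta^2T\Big)\|g\|^2-(\eta+6\eta^2T)\big(\mathbb E\|e\|^2+\xi^2\big)\ge\frac{\|g\|^2}{48T}-\frac\lambda4 .$$

*Tails.* Given $J=j$, a reported slope $\gamma'$ lowers $F$ by at least $(g_j^2-(\gamma'-g_j)^2)/(2L_j)$. The second batch is independent of $J$, so this has mean at least $g_j^2/(2L_j)-2\lambda$. By Lemma 2 and Cauchy–Schwarz,

$$\Pr[J=j]\ge\theta\,\mathbb E\frac{\hat g_j^2}{\|\hat g\|^2+\lambda T}\ge\frac{\theta g_j^2}{\|g\|^2+2\lambda T}.$$

*Combining the two.* We have shown

$$a+\lambda\ge\frac{\|g\|^2+2\lambda T}{48T},\qquad b+2\lambda\ge\frac{\theta TQ^2}{2(\|g\|^2+2\lambda T)}.$$

The arithmetic–geometric mean inequality gives $(a+b)/2+3\lambda/2\ge\sqrt{\theta/96}\,Q$. Sum over the rounds and apply (1).

For the bit count, note that $\mathbb E\|\nabla F(x_r)\|^2\le2T(\Delta+2\lambda R)$. All replies therefore have polynomially bounded second moments. With probability $0.99$, they all fit in $O(\log\Lambda)$ bits. ∎

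## D Proofs of the Lower Bounds

Both proofs use a random instance. By averaging over the coins, it suffices to treat deterministic protocols. The server's messages and output are then functions of the uplink transcript $\Pi$. If $\Pi$ has at most $B$ bits, it takes at most $2^B$ values.

### D.1 Finding a Hidden Set

Let $S\subseteq[n]$ contain each index independently with probability $\pi\le1/2$, and put $s=\pi n$. Call $S$ *typical* if $s/2\le|S|\le2s$. By Chebyshev's inequality, this fails with probability at most $4/s$.

Let $t_j$ be the total variation distance between the laws of $\Pi$ given $j\in S$ and given $j\notin S$. Put $\bar t=\frac1n\sum_jt_j$.

**Lemma 6.** *If $\hat S$ is a function of $\Pi$ with $|\hat S|\le\gamma n$, then $\mathbb E|S\cap\hat S|\le s(\gamma+\bar t)$.*

*Proof.* We have $\Pr[j\in\hat S\mid j\in S]\le\Pr[j\in\hat S]+t_j$. Multiply by $\pi$ and sum over $j$. ∎

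### D.2 Proof of Theorem 3

We bound the total uplink length $B$ for two clients. For larger $M$, multiply the two losses by $M/2$ and give the other clients zero losses.

**Parameters.** For a small absolute constant $c_1$, set

$$n=\min\{d,\lfloor U_I/6\rfloor\},\quad A=\Big\lfloor\frac{U_I}{6n}\Big\rfloor,\quad s=\min\{U_\star/3,\,c_1n\},\quad q=\max\Big\{2,\Big\lceil\Big(\frac n{As}\Big)^{1/4}\Big\rceil\Big\}.$$

Let $\pi=s/n$. Scaling the losses and $\epsilon$ together preserves $N_I$ and $N_\star$, so we may take $\epsilon=4/s$.

**The inputs.** Consider the staircase

$$P_0=(0,0),\quad P_1=(1,0),\quad P_2=(1,1),\quad P_3=(2,1),\quad\dots,\quad P_{2q}=(q,q).$$

The clients hold $X,Y\in\{0,\dots,q\}^n$, generated independently across coordinates.

- For $j\in S$, set $Z_j=\ast$ and $(X_j,Y_j)=(q,0)$.
- For $j\notin S$, draw $Z_j$ uniformly from $[2q]$, and then draw $(X_j,Y_j)$ uniformly from $\{P_{Z_j-1},P_{Z_j}\}$.

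Given $Z$, the vectors $X$ and $Y$ are independent, because at most one of $X_j,Y_j$ is random for each $j$. Also, given $Z$, the signs $w_j=2(X_j-Y_j)-1$ for $j\notin S$ are independent and uniform. Set $w_j=0$ for $j\in S$.

**The losses.** Put $\alpha_j=(X_j-\frac12)/q$ and $\beta_j=Y_j/q$. On $\mathbb R^n$, define

$$f_1(x)=(\langle\alpha,x\rangle-1)^2+\big(\|x\|-2/\sqrt s\big)_+^2+A\sum_{j:X_j\ne q}x_j^2,$$

$$f_2(x)=\langle\beta,x\rangle^2+A\sum_{j:Y_j\ne0}x_j^2 .$$

Both are convex. Their average satisfies Assumption 1(a) with

$$\Sigma=\alpha\alpha^\top+\beta\beta^\top+I+A\,\mathrm{Diag}\big(\mathbf 1[X_j\ne q]+\mathbf 1[Y_j\ne0]\big).$$

We may therefore take $L_j=5$ on $S$ and $L_j=5A$ on $[n]\setminus S$. The losses ignore the remaining $d-n$ coordinates, and we give those $L_j=1/d$. Then $T\le6An$. If $U_I\le6d$, then $A=1$, and the $L_j$ do not depend on the instance.

For typical $S$, let
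$$z=\frac{\mathbf 1_S}{(1-\frac1{2q})\,|S|}.$$
Then $\|z\|_1\le4/3$, $\|z\|^2\le4/s$ and $F(z)=0=F^\star$. Hence $N_I\le6An\le U_I$ and $N_\star\le3s\le U_\star$, so the instance belongs to $\mathcal P(d,U_I,U_\star)$.

**Two ways to succeed.** Suppose $F(x)\le\epsilon$ and $s\ge64$. Since $q\ge2$, every coordinate outside $S$ is penalized by at least one client. Therefore

$$\|x\|\le\frac5{\sqrt s},\qquad\|x_{S^c}\|^2\le\frac8{As},\qquad\langle\alpha-\beta,x\rangle\ge1-\frac4{\sqrt s}\ge\frac12 .$$

We have $\alpha_j-\beta_j=w_j/(2q)$ outside $S$, and $0\le\alpha_j-\beta_j\le1$ on $S$. So at least one of the following holds:

$$\text{(I)}\ \ \sum_{j\notin S}w_jx_j\ge\frac q2,\qquad\qquad\text{(II)}\ \ \sum_{j\in S}|x_j|\ge\frac14 .$$

**Case (I): following the signs.** Condition on $Z$. For a fixed $x$ with $\|x_{S^c}\|^2\le8/(As)$, Hoeffding's inequality bounds the probability of (I) by $\exp(-q^2As/64)$. There are at most $2^B$ possible outputs. Success through (I) thus has probability at most

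$$2^B\exp(-q^2As/64).\tag{6}$$

**Case (II): finding the set.** Let $\hat S=\{j:|x_j|\ge1/(16s)\}$ if $\|x\|\le5/\sqrt s$, and let $\hat S=\emptyset$ otherwise. Then $|\hat S|\le6400s$.

For typical $S$, the coordinates in $S\setminus\hat S$ contribute at most $1/8$ to (II). By Cauchy–Schwarz, success through (II) then requires $|S\cap\hat S|\ge s/1600$. By Lemma 6 and Markov's inequality, this has probability at most

$$1600\,(6400\pi+\bar t).\tag{7}$$

**Bounding $\bar t$.** This step follows Bar-Yossef et al. (2004). Let $\mathsf h$ be the Hellinger metric, defined by $\mathsf h^2(P,P')=1-\sum\sqrt{PP'}$. We use two standard facts from that paper:

- total variation distance is at most $\sqrt2\,\mathsf h$;
- if a uniform bit selects between $P$ and $P'$, then its mutual information with the resulting sample, in bits, is at least $\mathsf h^2(P,P')$.

Fix $j$ and $Z_{-j}$. Let $\Pi_{ab}$ be the law of the transcript when $(X_j,Y_j)=(a,b)$. The inputs producing a given transcript $\tau$ form a rectangle, and $X_{-j}$ and $Y_{-j}$ are independent. Hence $\Pi_{ab}(\tau)=p_a(\tau)p'_b(\tau)$ for some nonnegative functions $p_a,p'_b$. It follows that

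$$\sum_\tau\sqrt{\Pi_{00}\Pi_{q0}}+\sum_\tau\sqrt{\Pi_{0q}\Pi_{qq}}=\sum_\tau\sqrt{p_0p_q}\,(p'_0+p'_q)\ge2\sum_\tau\sqrt{\Pi_{00}\Pi_{qq}}.$$

The second sum on the left is at most one, so

$$\mathsf h(\Pi_{00},\Pi_{q0})\le\sqrt2\,\mathsf h(\Pi_{00},\Pi_{qq}).\tag{8}$$

Let $\iota_j$ be the mutual information between $\Pi$ and $w_j$, given this value of $Z_{-j}$ and $Z_j=k$, averaged over $k\in[2q]$. By the second fact and Cauchy–Schwarz,

$$\sum_{k=1}^{2q}\mathsf h(\Pi_{P_{k-1}},\Pi_{P_k})\le2q\sqrt{\iota_j}.$$

By (8) and the triangle inequality, $\Pi_{q0}$ is within Hellinger distance $2(1+\sqrt2)q\sqrt{\iota_j}$ of every $\Pi_{P_k}$. It is therefore within total variation distance $7q\sqrt{\iota_j}$ of each of them. Averaging over $Z_{-j}$ gives $t_j\le7q\sqrt{\mathbb E\iota_j}$.

The signs are independent given $Z$, so
$$(1-\pi)\sum_j\mathbb E\iota_j=\sum_j\mathsf I(\Pi;w_j\mid Z)\le\mathsf I(\Pi;w\mid Z)\le B.$$
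Consequently,

$$\bar t\le10q\sqrt{B/n}.\tag{9}$$

**Conclusion.** Suppose $B\le c_2n/q^2$ for a small absolute constant $c_2$. The choice of $q$ ensures $n/q^2\le q^2As$, so (6) is at most $e^{-s/32}$. By (9), the bound (7) is at most $1600(6400c_1+10\sqrt{c_2})$.

Choose $c_1$ and $c_2$ small, and then $C$ large enough that $s$ is large. Conditional on $S$ being typical, the success probability is then below $1/2$, which is a contradiction. Hence

$$B>\frac{c_2n}{q^2}\ge\frac{c_2}4\min\{n,\sqrt{Ans}\}.$$

Finally, $An\ge U_I/12$ and $A\ge1$ give $Ans\ge\min\{U_IU_\star/36,\,c_1n^2\}$. Also $n\ge\frac1{12}\min\{d,\sqrt{U_IU_\star}\}$. The theorem follows. ∎

### D.3 Proof of Theorem 4(b)

**The instance.** For a large absolute constant $C_1$, set

$$d=n=\Big\lceil C_1\sqrt{\chi\Delta B/\sigma^2}\Big\rceil,\qquad\pi=1/\chi,\qquad s=\pi n,\qquad a^2=\Delta/s.$$

The hypothesis on $B$ gives $s\ge C_1$ and $\kappa:=a/\sigma\le1/2$. Moreover, $a^2\ge\sqrt{\chi\sigma^2\Delta/B}/(2C_1)$.

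Client $i$ has the loss $f_i(x)=\frac12\|x\|^2-\sigma\langle y_i,x\rangle$. The coordinates of $y_i\in\{\pm1\}^n$ are independent, with mean $\kappa$ on $S$ and mean zero elsewhere. Then $\nabla F(x)=x-a\mathbf 1_S$, and Assumptions 1(a) and 3 hold with $L_j=1$.

Let $h_j=1$ on $S$ and $h_j=\chi$ elsewhere. For typical $S$, we have $F(0)-F^\star\le\Delta$ and $\zeta_H\le3s$.

**Bounding $\bar t$.** Fix $S$ with $j\notin S$, and fix the history before client $i$ sends its message $\Pi_i$. Adding $j$ to $S$ multiplies the probability of that message by $1+\kappa\psi$, where $\psi=\mathbb E[y_{ij}\mid\Pi_i]$ has mean zero. Since $-\ln(1+t)\le-t+t^2$ for $t\ge-1/2$, the relative entropy between the two message laws satisfies

$$-\mathbb E\ln(1+\kappa\psi)\le\kappa^2\,\mathbb E\psi^2\le2\kappa^2\,\mathsf I(\Pi_i;y_{ij}).$$

The last step is Pinsker's inequality.

The coordinates of $y_i$ are independent given $S$ and the history. Hence
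$$\sum_{i,j}\mathsf I(\Pi_i;y_{ij}\mid\Pi_{<i},S)\le B.$$
Since $\Pr[j\notin S]\ge1/2$, the chain rule shows that the relative entropies of the full transcripts, averaged over $S\setminus\{j\}$ and summed over $j$, total at most $4\kappa^2B$. Pinsker's and Jensen's inequalities give

$$\bar t\le\sqrt{2\kappa^2B/n}\le\sqrt2/C_1 .$$

**Conclusion.** Let $\hat S=\{j:x_j>a/2\}$. Suppose $S$ is typical and $G_H(x)\le c_3a^2$, where $c_3\le1/48$. Then

$$|S\setminus\hat S|+\pi|\hat S\setminus S|\le12c_3s .$$

In particular, $|S\cap\hat S|\ge s/4$ and $|\hat S|\le(2\pi+12c_3)n$. Replace $\hat S$ by the empty set whenever it is larger than this. By Lemma 6, the event has probability at most $4(2\pi+12c_3+\bar t)$.

For small $c_3$ and large $\chi$ and $C_1$, this probability is below $0.1$ even after conditioning on $S$ being typical. So for some typical $S$, the output satisfies $G_H(x)>c_3a^2$ with probability at least $0.9$. ∎
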